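# A SHORT PROOF OF THE ERROR BOUND FOR LIFTED COMPRESSIVE PHASE RETRIEVAL UNDER POISSON NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of the error bound of Talegaonkar, Khirwadkar and Rajwade for the estimator Q1. We prove its corrected form, with restricted isometry of order $2k$ and the approximation error of the true matrix, because the printed form fails for $k=1$. One Hölder-type inequality, used twice, replaces both the block decomposition and the polytope decomposition of earlier recovery proofs. For any linear measurement map with restricted isometry constant below $\sqrt2-1$, we obtain the original constants or better, provided that the estimate respects the known intensity $I$ or the total photon count is at most $4I/3$. Phase retrieval operators need no such proviso, but in dimension $d\ge2$ this is because they cannot meet the original isometry hypothesis. Our main inequality also applies to centred versions of these operators, which can meet it.

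***Index Terms*—** Phase retrieval, Poisson noise, Restricted isometry property, Error bounds

## 1. INTRODUCTION

Phase retrieval asks for a signal $x$ given the intensities $|a_i^Hx|^2$. These are linear in the lifted matrix $xx^H$, which can be estimated by trace minimization [2], with an added $\ell_1$ penalty when $x$ is sparse [3]. For photon counts, [1] combines this objective with the variance stabilizing constraint of [4] and calls the resulting program Q1. Our subject is its main error bound, [1, Theorem 1]. We do not treat the separate bound in [1] for a two-stage algorithm.

Bounds of this type are usually derived from the restricted isometry property (RIP) in one of two ways. The first is that of Candès [5], which cuts the error into sorted blocks and sums their interactions. [3] adapts it to the lifted problem, carrying the trace as an extra error term. [1] also names [5] as a model for its proof, which is in a supplement that we have not consulted. The shorter textbook version [6, Theorem 6.9] still uses blocks, and covers only exact recovery with RIP constant below $1/3$. The second way, due to Cai and Zhang [7], writes the tail of the error as a convex combination of sparse vectors and reaches the sharp constant $1/\sqrt2$. Such decompositions are also used in [8], [9] and, recently, [10].

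**Main Contributions:**

1. We prove a recovery inequality for Q1 under RIP of order $2k$ without either decomposition. The trace is absorbed into the $\ell_1$ norm at the outset.
2. We deduce the corrected bound of [1], both for phase retrieval operators and, under either of two intensity conditions, for arbitrary linear maps. Its dimension-dependent condition on the penalty $\lambda$ is relaxed to $\lambda\ge1$.
3. We show why the printed statement needs correction, and why the extension beyond uncentred phase retrieval operators is needed to give it content.

## 2. PRELIMINARIES

### 2.1. The estimator Q1

We regard real or complex $d\times d$ matrices as vectors with $d^2$ entries. All norms are entrywise, and "largest" refers to modulus, with ties broken arbitrarily. The matrix $X_T$ agrees with $X$ on the set $T$ of positions and vanishes elsewhere. We write $\langle\cdot,\cdot\rangle$ for the real part of the standard inner product, and take adjoints with respect to it. A linear map $L$ is $(\delta,s)$-RIP if

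$$\big|\,\|L(X)\|_2^2-\|X\|_2^2\,\big|\le\delta\|X\|_2^2$$

for every $X$ with at most $s$ nonzero entries.

Let $B$ be a linear map from matrices to $\mathbb C^n$. In [1] it is a *phase retrieval operator*,

$$B(X)_i=a_i^HXa_i,\qquad 1\le i\le n. \tag{1}$$

Given $y\in[0,\infty)^n$, $\varepsilon\ge0$, $\lambda>0$ and $c=3/8$, the estimator is

$$\mathrm{Q1}:\quad\min_{X\succeq0}\ \operatorname{Tr}X+\lambda\|X\|_1\quad\text{subj. to}\quad\Big\|\sqrt{y+c}-\sqrt{B(X)+c}\Big\|_2\le\varepsilon .$$

Feasibility includes the requirement that $B(X)+c$ be real and nonnegative, which is automatic for (1).

Throughout, $X^\star$ is any feasible matrix and $\tilde X$ is any minimizer. In [1], $X^\star$ has rank one and $\varepsilon=\mathcal O(\sqrt n)$, but we need neither restriction. For $1\le k\le d^2$, let $X_k^\star$ retain the $k$ largest entries of $X^\star$, and put

$$\Delta=\tilde X-X^\star,\qquad \sigma=\|X^\star-X^\star_k\|_1,\qquad I=\|B(X^\star)\|_1 .$$

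### 2.2. The bound to be proved

Define

$$\rho=\frac{\sqrt2\,\delta}{1-\delta},\qquad \alpha=\frac{4\sqrt{(I+c)(1+\delta)}}{1-\delta},\qquad \Lambda=\frac{2d}{1-\rho}+\frac d{\sqrt k}.$$

For a $(\delta,2k)$-RIP operator $B$ with $\delta<\sqrt2-1$, and for $\lambda>\Lambda$, the corrected bound of [1] is

$$\|\Delta\|_2\le\frac{2\alpha\varepsilon+2(1+\rho)\sigma/\sqrt k}{(1-\rho)(1-\Lambda/\lambda)}. \tag{2}$$

The printed statement has RIP order $k$ in place of $2k$, and $\|\tilde X-X_k^\star\|_1$ in place of $\sigma$. Section 4.1 gives a counterexample to it. Both corrections agree with [3, Theorem 8], whose notation [1] adopts. The printed statement also admits the endpoints $\delta=\sqrt2-1$ and $\lambda=\Lambda$, where a denominator vanishes and no finite bound is asserted.

## 3. RECOVERY FROM POISSON CORRUPTED MEASUREMENTS

### 3.1. Performance bounds for Q1

Put $\gamma=1+1/\lambda$ and $\kappa=\sqrt{1+\gamma^2}$.

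**Theorem 1:** *Recovery inequality*

If $L$ is any $(\delta,2k)$-RIP linear map and $\kappa\delta<1$, then

$$\|\Delta\|_2\le\frac{\kappa\sqrt{1+\delta}\,\|L(\Delta)\|_2+2\gamma\sigma/\sqrt k}{1-\kappa\delta}. \tag{3}$$

**Theorem 2:** *The bound of [1]*

Let $B$ be a $(\delta,2k)$-RIP linear map with $\delta<\sqrt2-1$, and let $\lambda\ge1$. Assume any one of the following:

- (a) $\|B(\tilde X)\|_\infty\le I$;
- (b) $\|y\|_1\le4I/3$;
- (c) $B$ has the form (1).

Then

$$\|\Delta\|_2\le\Big(1+\frac1\lambda\Big)\,\frac{2\alpha\varepsilon+2(1+\rho)\sigma/\sqrt k}{1-\rho}. \tag{4}$$

In particular, (2) holds for every $\lambda>\Lambda$.

Case (a) reflects the assumption in [1] that $I$ is known. If this knowledge is imposed as a constraint $\|B(X)\|_1=I$, in the manner of [4], then (a) is automatic and the proof is unchanged. Case (b) needs no such constraint. Case (c) is the setting of [1] with no added hypothesis, and turns out to be vacuous for $d\ge2$.

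### 3.2. Proof of Theorem 1

Let $S$ and $T$ be the positions of the $k$ largest entries of $X^\star$ and $\Delta$, respectively. Set

$$p=\|\Delta_T\|_2,\qquad q=\gamma\big(p+2\sigma/\sqrt k\big),\qquad R=\sqrt{p^2+q^2}.$$

*Step 1: Optimality.* For $X\succeq0$, the objective equals $\lambda\sum_j\omega_j|X_j|$, where $\omega_j=\gamma$ on the diagonal and $\omega_j=1$ elsewhere. Comparing its values at $\tilde X$ and $X^\star$ gives

$$\|\tilde X_{S^c}\|_1\le\sum_{j\in S}\omega_j\big(|X^\star_j|-|\tilde X_j|\big)+\sum_{j\notin S}\omega_j|X^\star_j|\le\gamma\big(\|\Delta_S\|_1+\sigma\big).$$

Hence $\|\Delta_{S^c}\|_1\le\gamma(\|\Delta_S\|_1+2\sigma)$. Replacing $S$ by $T$ can only decrease the left side and increase the right side. Also $\|\Delta_T\|_1\le p\sqrt k$, and each entry of $\Delta$ outside $T$ has modulus at most $p/\sqrt k$. Therefore

$$\|\Delta_{T^c}\|_1\le q\sqrt k,\qquad\|\Delta_{T^c}\|_\infty\le q/\sqrt k. \tag{5}$$

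*Step 2: A Hölder-type inequality.* Given any matrix $G$, let $V$ be the positions of its $k$ largest entries outside $T$, and let $t$ be the least of their moduli. If fewer than $k$ positions remain, take $V=T^c$ and $t=0$. By (5),

$$\sum_{j\notin T}|G_j||\Delta_j|\le t\,q\sqrt k+\frac q{\sqrt k}\sum_{j\in V}\big(|G_j|-t\big)=\frac q{\sqrt k}\|G_V\|_1 .$$

Cauchy–Schwarz now gives

$$|\langle G,\Delta\rangle|\le p\|G_T\|_2+q\|G_V\|_2\le R\,\|G_{T\cup V}\|_2. \tag{6}$$

*Step 3: Two choices of $G$.* Taking $G=\Delta$ in (6) gives $\|\Delta\|_2\le R$.

Next take $G=(L^*L-\mathrm{Id})\Delta_T$. Since $|T\cup V|\le2k$, the RIP says that the self-adjoint map $L^*L-\mathrm{Id}$, compressed to the positions $T\cup V$, has operator norm at most $\delta$. Thus $\|G_{T\cup V}\|_2\le\delta p$, and (6) yields

$$p^2=\langle L(\Delta_T),L(\Delta)\rangle-\langle G,\Delta\rangle\le p\sqrt{1+\delta}\,\|L(\Delta)\|_2+\delta pR .$$

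So $p\le\sqrt{1+\delta}\,\|L(\Delta)\|_2+\delta R$, which also holds when $p=0$. By the triangle inequality in $\mathbb R^2$,

$$R\le\kappa p+\frac{2\gamma\sigma}{\sqrt k}\le\kappa\sqrt{1+\delta}\,\|L(\Delta)\|_2+\kappa\delta R+\frac{2\gamma\sigma}{\sqrt k}.$$

Solving for $R$ proves (3). ∎

### 3.3. Proof of Theorem 2

Put $u=\sqrt{B(\tilde X)+c}$, $v=\sqrt{B(X^\star)+c}$, $w=\sqrt{y+c}$ and $J=\sqrt{I+c}$. Both $u$ and $v$ are within Euclidean distance $\varepsilon$ of $w$. Moreover $\|v\|_\infty\le J$, and $B(\Delta)=u^2-v^2$ entrywise. We show in each case that

$$\|B(\Delta)\|_2\le4\sqrt2\,\varepsilon J. \tag{7}$$

*Case (a).* Here $\|B(\Delta)\|_2\le\|u-v\|_2\|u+v\|_\infty\le4\varepsilon J$.

*Case (b).* Let $K=\sqrt{\|y\|_1+c}$, so that $\|w\|_\infty\le K$. If $\varepsilon\le K$, then $\|u\|_\infty\le2K$. If $\varepsilon>K$, the zero matrix is feasible, because $\sum_i(\sqrt{y_i+c}-\sqrt c)^2\le\|y\|_1$. Then $\tilde X=0$, and again $\|u\|_\infty\le2K$. Hence, for every $y$,

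$$\|B(\Delta)\|_2\le\varepsilon\|u+w\|_\infty+\varepsilon\|w+v\|_\infty\le\varepsilon(4K+J). \tag{8}$$

Under (b) we have $K\le2J/\sqrt3$, and (7) follows from $1+8/\sqrt3<4\sqrt2$.

*Case (c).* If $d=1$, optimality gives $0\le\tilde X\le X^\star$, so (a) holds. If $d\ge2$, write $E_{jl}$ for the matrix units. By (1), polarization and RIP of order two,

$$\begin{aligned}1-\delta&\le\|B(E_{12})\|_2^2=\langle B(E_{11}),B(E_{22})\rangle\\&=\tfrac14\big(\|B(E_{11}+E_{22})\|_2^2-\|B(E_{11}-E_{22})\|_2^2\big)\le\delta.\end{aligned} \tag{9}$$

This contradicts $\delta<\sqrt2-1$, so the case does not occur.

*The constants.* Since $\lambda\ge1$, we have $\kappa\le\sqrt5<1+\sqrt2$. Thus

$$1-\kappa\delta\ge1-(1+\sqrt2)\delta=(1-\delta)(1-\rho)>0 .$$

Apply (3) with $L=B$, and use (7) and $\kappa\le\sqrt2\,\gamma$:

$$\|\Delta\|_2\le\gamma\,\frac{8\varepsilon J\sqrt{1+\delta}+2\sigma/\sqrt k}{(1-\delta)(1-\rho)}.$$

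This gives (4), because $4J\sqrt{1+\delta}=\alpha(1-\delta)$ and $1/(1-\delta)\le1+\rho$. Finally $\Lambda>1$, so $\lambda>\Lambda$ implies $1+1/\lambda\le(1-\Lambda/\lambda)^{-1}$. This proves (2). ∎

## 4. EXAMPLES

### 4.1. The printed statement

Take $d=3$, $n=k=1$, $\delta=1/4$ and $\lambda=21$, so that $\Lambda<15<\lambda$. Let $B(X)=a^TXa$ with $a=(21/20,1,1)^T$. This operator is $(\delta,1)$-RIP, since $(21/20)^4<5/4$.

Let $y=441$ and $\varepsilon=0$. For a feasible $X$, put $r=\|X\|_1-X_{11}$. The constraint $a^TXa=441$ implies $X_{11}+20r/21\ge400$. The objective is therefore at least

$$22X_{11}+21r\ge8800+r/21,$$

and the unique minimizer is $\tilde X=400E_{11}$.

For $x=(20,10,-10)^T$, the matrix $X^\star=xx^T$ is feasible and $X_1^\star=\tilde X$. The printed bound is then zero, although $\Delta\ne0$. Correcting only the approximation term is not enough: $X^\star=441E_{22}$ is also feasible, with $\sigma=0$ and $\Delta\ne0$. For $k\ge2$, the printed statement holds vacuously by (9).

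### 4.2. Centred Gaussian measurements

The failure of RIP for operators of the form (1) was already noted in [2] and [3], and [11] addresses it by removing the mean of the measurements. Theorem 1 allows the same remedy, since $L$ need not equal $B$.

Let the $a_i$ be independent standard complex Gaussian vectors, and set

$$L=n^{-1/2}\big(\mathrm{Id}-\mathbf 1\mathbf 1^T/n\big)B .$$

Then $\|L(X)\|_2^2$ is the empirical variance of the numbers $a_i^HXa_i$, whose true variance is $\|X\|_2^2$. For fixed $d$, the strong law of large numbers gives $L^*L\to\mathrm{Id}$. So for any $0<\delta<1/\kappa$, almost surely $L$ is $(\delta,2k)$-RIP for all large $n$. Since $\|L(\Delta)\|_2\le\|B(\Delta)\|_2/\sqrt n$, inequalities (3) and (8) then bound the error of Q1 with no intensity condition.

### 4.3. Poisson counts

If $B(X^\star)\ge0$ and the $y_i\sim\mathrm{Poisson}(B(X^\star)_i)$ are independent, then $\|y\|_1\sim\mathrm{Poisson}(I)$. Markov's inequality for $(4/3)^{\|y\|_1}$ shows that condition (b) fails with probability at most

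$$\exp\!\big(\tfrac I3-\tfrac{4I}3\log\tfrac43\big)\le e^{-I/20}.$$

## 5. DISCUSSION AND FUTURE WORK

The proof is short because Step 2 selects the large entries of the test matrix $G$, and leaves the tail of the error whole. The RIP is then needed on a single set of at most $2k$ positions. Compared with [5] and [3], this removes the sequence of blocks, the comparison of consecutive blocks, the sum of cross terms and the separate $\ell_2$ estimate for the tail. Treating the trace as a weight also removes the term $\operatorname{Tr}\Delta$, and with it the dependence on $d$. Compared with [7], there is no induction to construct a sparse representation, no quadratic identity with tuned parameters, and no quadratic inequality to solve. Even so, as $\lambda\to\infty$, (3) has the threshold $1/\sqrt2$ and the noise constant of [7, Theorem 2.1] at order $2k$.

The ingredients have precedents. The first inequality of Step 2 is a classical rearrangement bound, and is dual to the polytope lemma of [7] and [8]. Inequality (6) says that $R$ bounds the $2k$-support norm [12] of $\Delta$. That norm, and thresholds of the form $1/\kappa$, occur in [9]. Using the RIP through $L^*L-\mathrm{Id}$ is standard for thresholding algorithms [6, Chapter 6]. Passing from the square root constraint to a linear residual, as in case (a), follows [4] and [1]. Our contribution is their combination in Steps 1–3, together with the estimate (8).

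We have not estimated how many measurements Section 4.2 requires. A quantitative version is a natural next step.
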